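# A short proof of the finiteness criterion for cone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of a theorem of Malik and Mohan on linear complementarity problems over a closed convex cone in a finite dimensional real inner product space. For a fixed linear transformation, all solution sets are finite if and only if all solutions are locally unique, and also if and only if the transformation is nondegenerate and all solutions are locally-star-like. The proof uses nothing about faces beyond their definition.

*Keywords:* Linear complementarity problem; Face; Nondegenerate linear transformation; Local uniqueness

## 1. Introduction

Throughout, $V$ is a finite dimensional real inner product space, $L:V\to V$ is linear, and $K\subseteq V$ is a closed convex cone with dual

$$K^*:=\{y\in V:\langle x,y\rangle\geqslant 0\ \ \forall x\in K\}.$$

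For $q\in V$, the *cone linear complementarity problem* LCP$(L,q)$ asks for a point of the set

$$\mathrm{SOL}(L,q):=\{x\in K: L(x)+q\in K^*,\ \langle x,L(x)+q\rangle=0\}.$$

When $K=R^n_+$, this set is finite for every $q$ exactly when no principal minor of $L$ vanishes, see [6,1]. Over the positive semidefinite cone, Gowda and Song [3] showed that the analogous nondegeneracy condition is not enough, and supplemented it with the locally-star-like property of solutions. The Lorentz cone is treated in [7] and symmetric cones in [4]. Malik and Mohan [5, Theorem 1] obtained the characterization for every closed convex cone. Theirs is the only proof in this generality that we know of. Its main step passes through smallest faces, their relative interiors and the faces of $K^*$.

In this article we replace that step by writing down a single face of $K$, defined by two linear equations. This shows that $L$ is nondegenerate exactly when no solution set contains a nontrivial segment, and the theorem then follows from the definitions and one convergent subsequence. The parts of the argument that come from earlier work are identified in Remarks 1 and 2.

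A *convex cone* is a nonempty set $C$ closed under sums and nonnegative multiples. For such a set $C-C$ is a subspace, so $\operatorname{span}C=C-C$. A convex cone $F\subseteq K$ is a *face* of $K$, written $F\trianglelefteq K$, if

$$x\in K,\quad y-x\in K,\quad y\in F\ \Rightarrow\ x\in F.$$

With a face $F$ we associate the convex cone

$$F^{\triangle}:=\{y\in K^*:\langle x,y\rangle=0\ \ \forall x\in F\}.$$

The segment $[a,b]$ is *nontrivial* if $a\neq b$.

## 2. Solution segments and nondegenerate linear transformations

We recall the notion of nondegeneracy from [5] and restate it as a property of the solution sets.

**Definition 1.** The transformation $L$ is *nondegenerate* if, for every $F\trianglelefteq K$,

$$x\in\operatorname{span}F,\quad L(x)\in\operatorname{span}F^{\triangle}\ \Rightarrow\ x=0.$$

Otherwise $L$ is *degenerate*.

**Proposition 1.** *$L$ is degenerate if and only if $\mathrm{SOL}(L,q)$ contains a nontrivial segment for some $q\in V$.*

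**Proof.** Let $[a,b]\subseteq\mathrm{SOL}(L,q)$ with $a\ne b$. Then $u:=L(a)+q$ and $v:=L(b)+q$ lie in $K^*$. Put

$$F:=\{x\in K:\langle x,u\rangle=\langle x,v\rangle=0\}.\tag{1}$$

This convex cone is a face: if $x,\,y-x\in K$ and $y\in F$, then $0\leqslant\langle x,w\rangle\leqslant\langle y,w\rangle=0$ for $w\in\{u,v\}$. By construction $u,v\in F^{\triangle}$. Since the midpoint $(a+b)/2$ is a solution,

$$0=\langle a+b,u+v\rangle=\langle a,u\rangle+\langle a,v\rangle+\langle b,u\rangle+\langle b,v\rangle.$$

The four terms are nonnegative, so all vanish, which says that $a,b\in F$. Thus $0\neq a-b\in\operatorname{span}F$ and $L(a-b)=u-v\in\operatorname{span}F^{\triangle}$, and $L$ is degenerate.

Conversely, let $F\trianglelefteq K$ and $0\ne x\in\operatorname{span}F$ satisfy $L(x)\in\operatorname{span}F^{\triangle}$. Write $x=a-b$ and $L(x)=u-v$ with $a,b\in F$ and $u,v\in F^{\triangle}$, and set

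$$q:=u-L(a)=v-L(b).$$

The affine map $z\mapsto L(z)+q$ carries $[a,b]\subseteq F$ onto $[u,v]\subseteq F^{\triangle}$. Hence the nontrivial segment $[a,b]$ lies in $\mathrm{SOL}(L,q)$. □

**Remark 1.** (i) The choice of $q$ in the converse is taken from [5]. The vanishing of the cross terms $\langle a,v\rangle$ and $\langle b,u\rangle$ is also used there, and is familiar from the study of convex solution sets over $R^n_+$, see [1]. A set of the form (1) is an exposed face, a standard object of convex analysis, see for instance [2].

(ii) The simplification lies in the use of (1). Malik and Mohan take the smallest faces $F_a$ and $F_b$ containing $a$ and $b$, form the face $G=F_a^{\triangle}\cap F_b^{\triangle}$ of $K^*$, and return to $K$ through $G^{\triangle}$. They rely on four facts:

- every point of $K$ is in the relative interior of its smallest face;
- $F^{\triangle}$ is determined by any one relative interior point of $F$;
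- the operation $\triangle$ sends faces of $K$ to faces of $K^*$, and faces of $K^*$ to faces of $K$;
- $G\subseteq(G^{\triangle})^{\triangle}$.

Their $G$ turns out to be the part of $K^*$ orthogonal to $a$ and $b$. Formula (1) makes the corresponding cut directly in $K$, and none of the four facts is needed.

## 3. Finiteness and local uniqueness of solutions of a cone LCP

The theorem involves two local properties of a solution, see [3,5].

**Definition 2.** Let $x_0\in\mathrm{SOL}(L,q)$.

(a) $x_0$ is *locally unique* if some open ball centered at $x_0$ contains no other point of $\mathrm{SOL}(L,q)$.

(b) $x_0$ is *locally-star-like* if there is an open ball $B$ centered at $x_0$ such that $[x_0,x]\subseteq\mathrm{SOL}(L,q)$ for every $x\in B\cap\mathrm{SOL}(L,q)$.

**Theorem 1** (Malik and Mohan [5]). *Let $K$ be a closed convex cone in a finite dimensional real inner product space $V$, and let $L:V\to V$ be linear. Then each of the following conditions implies the other two.*

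(i) *For every $q\in V$, the set $\mathrm{SOL}(L,q)$ is finite.*

(ii) *For every $q\in V$, all points of $\mathrm{SOL}(L,q)$ are locally unique.*

(iii) *$L$ is nondegenerate and, for every $q\in V$, all points of $\mathrm{SOL}(L,q)$ are locally-star-like.*

**Proof.** (i) ⇒ (iii): A finite set contains no nontrivial segment, so $L$ is nondegenerate by Proposition 1. Each solution is the only one in a small enough ball around it, and that ball satisfies Definition 2(b).

(iii) ⇒ (ii): Let $x_0\in\mathrm{SOL}(L,q)$ and take $B$ as in Definition 2(b). A second solution $x\in B$ would give a nontrivial segment $[x_0,x]\subseteq\mathrm{SOL}(L,q)$, which Proposition 1 rules out.

(ii) ⇒ (i): The relation $x\in\mathrm{SOL}(L,q)$ is preserved when the pair $(x,q)$ is multiplied by a nonnegative scalar. It is also preserved under limits, since $K$ and $K^*$ are closed.

Suppose that $x_1,x_2,\ldots$ are distinct points of $\mathrm{SOL}(L,q)$, and put $t_k:=1/(1+\|x_k\|)$. Along a subsequence, the bounded sequence $(t_kx_k,t_k)$ converges to some $(z,t)$, and

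$$z\in\mathrm{SOL}(L,tq),\qquad t\geqslant0,\qquad \|z\|+t=1.$$

If $t=0$, then $z\ne0$ and $[0,z]\subseteq\mathrm{SOL}(L,0)$. If $t>0$, then the distinct solutions $x_k$ converge along the subsequence to $z/t\in\mathrm{SOL}(L,q)$. Both cases contradict (ii). □

**Remark 2.** The last implication is the standard normalization argument for $\mathbf{R_0}$-transformations, as in [5, Proposition 1]. Dividing by $1+\|x_k\|$ lets one subsequence cover both bounded and unbounded solution sets, so no separate compactness result is required. This is the only step that uses the finite dimension of $V$ or the closedness of $K$.

The construction described in Remark 1(ii) is carried out a second time in [5, Proposition 5], to prove uniqueness for monotone transformations. That uniqueness statement also follows from Proposition 1.

**Corollary 1.** *Suppose that $\langle x,L(x)\rangle\geqslant0$ for all $x\in V$. Then $L$ is nondegenerate if and only if LCP$(L,q)$ has at most one solution for every $q\in V$.*

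**Proof.** The function $f(x):=\langle x,L(x)+q\rangle$ is convex, and it is nonnegative on the convex set $\{x\in K:L(x)+q\in K^*\}$. The solutions are the points of this set with $f(x)\leqslant0$, so $\mathrm{SOL}(L,q)$ is convex. It therefore contains a nontrivial segment exactly when it has more than one point, and Proposition 1 applies. □

## An open problem

The proof of (ii) ⇒ (i) depends on the Bolzano–Weierstrass theorem. We do not know whether this implication remains true for a bounded linear transformation and a closed convex cone in an infinite dimensional Hilbert space.

## References

[1] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, New York, 1992.

[2] D. Drusvyatskiy, H. Wolkowicz, The many faces of degeneracy in conic optimization, arXiv:1706.03705, 2017.

[3] M.S. Gowda, Y. Song, Some new results for the semidefinite linear complementarity problem, SIAM J. Matrix Anal. Appl. 24 (2002) 25–39.

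[4] M. Malik, On linear complementarity problems over symmetric cones, in: S.R. Mohan, S.K. Neogy (Eds.), Operations Research with Economic and Industrial Applications: Emerging Trends, Anamaya Publishers, New Delhi, 2005.

[5] M. Malik, S.R. Mohan, Cone complementarity problems with finite solution sets, Oper. Res. Lett. 34 (2006) 121–126.

[6] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972) 65–108.

[7] J. Tao, Some P-properties for linear transformations on the Lorentz cone, Ph.D. Thesis, Department of Mathematics and Statistics, UMBC, 2004.
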